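# Preserving ranks when repairing multivariate data for fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

Data can be made fair by moving the distributions of two protected groups to their Wasserstein barycenter. With a single attribute, this repair keeps the ranking of the individuals within each group. What does it cost to keep this property with several attributes, so that a record which is better in every respect stays better after the repair? We show that, for regular distributions, the barycenter keeps it only when the groups have the same copula. Deterministic repairs which keep it may need a distortion of order one for groups that are arbitrarily close. A random repair, however, always achieves exact Statistical Parity and preserves ranks, with a distortion bounded by a power of the distance $W_2$ between the groups. We determine the best power in every dimension: it is $1$ on the line, $3/7$ in the plane, and $2/5$ in all higher dimensions.

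**Keywords:** Fairness in Machine Learning, Optimal Transport, rank preservation, random repair.

## 1 Introduction

One way to prevent an algorithm from discriminating is to repair its input, so that the attributes it receives have the same distribution in every protected group. Feldman et al. [10] required two things of such a repair. The protected variable should become unpredictable, and the ranking of the individuals within each group should be kept. The second requirement matters whenever the attributes measure merit. Without it, a candidate may be rejected after the repair although she would have been accepted with a worse record.

For one attribute, both requirements are met by matching quantiles. For several attributes, the known procedures give up one of them. Repairing each attribute separately [10] keeps the ranks, but the dependence between the attributes still reveals the group. The chained transformations of Johndrow and Lum [12] keep only conditional ranks. Del Barrio, Gamboa, Gordaliza and Loubes [7] transport both groups to their Wasserstein barycenter [1] in $\mathbb R^d$; see also [16]. This gives full fairness with the least distortion. The maps involved are gradients of convex functions, however, and need not respect the coordinatewise order.

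Order preservation has been studied for real-valued fair predictions [4, 8]. Monotonicity in the attributes has been advocated as a constraint on a single predictor [5, 15]. To our knowledge, the cost of imposing it on a multivariate repair has not been considered. It is not even clear that this cost is small when the groups are close.

In this work we determine its worst-case order. For distributions on $[0,1]^d$ with $W_2\le\delta$, the least root mean square distortion of a fair and rank preserving repair is, in the worst case, of order

$$\delta\quad(d=1),\qquad \delta^{3/7}\quad(d=2),\qquad \delta^{2/5}\quad(d\ge3).$$

The upper and lower bounds match up to constants, except for a factor $\log^{1/5}(1/\delta)$ when $d=3$. We obtain the exponent for every distance $W_p$. We also show that randomization, which was introduced in [7] to trade fairness against accuracy, is indispensable here.

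Section 2 defines rank preserving repairs and examines the barycenter and deterministic maps. Section 3 contains the main theorem, the repairing procedure and the distributions for which it cannot be improved. All proofs are given in the Appendix.

## 2 Fairness under a rank constraint

### 2.1 A model for rank preserving repair

Let $X\in Q=[0,1]^d$ be the vector of attributes and $S\in\{0,1\}$ the protected variable. Set $\pi_s=\mathbb P(S=s)>0$ and $\mu_s=\mathcal L(X\mid S=s)$. We write $x\le y$ if $x_j\le y_j$ for all $j$, and call a map $T$ *increasing* if $x\le y$ implies $T(x)\le T(y)$. The Wasserstein distances $W_p$, $1\le p\le\infty$, refer to the Euclidean norm. The letters $c,C$ denote positive constants depending only on $d$, $p$ and $\pi_0$.

**Definition 2.1.** A *repair* is a variable $\tilde X=T_S(X,\omega)\in\mathbb R^d$, where $T_0,T_1$ are measurable and $\omega$ is a random draw independent of the data. It is *total* if
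$$\mathcal L(\tilde X\mid S=0)=\mathcal L(\tilde X\mid S=1).$$
It is *rank preserving* if $T_0(\cdot,\omega)$ and $T_1(\cdot,\omega)$ are increasing for every $\omega$. Its *distortion* is $(\mathbb E\|\tilde X-X\|^2)^{1/2}$. We denote by $D^\uparrow(\mu_0,\mu_1)$ the infimum of the distortion over rank preserving total repairs.

After a total repair every classifier satisfies Statistical Parity. Rank preservation means that, whatever her draw, an individual would not have obtained more from an increasing classifier with a worse record.

Without the rank constraint, the least distortion is $\sqrt{\pi_0\pi_1}\,W_2(\mu_0,\mu_1)$, attained by the barycenter. When $d=1$ the constraint costs nothing. Indeed, let $F_s$ and $F_B$ be the distribution functions of $\mu_s$ and of the barycenter, and let $\omega$ be uniform on $(0,1)$. Then $T_s(x,\omega)=F_B^{-1}((1-\omega)F_s(x-)+\omega F_s(x))$ is an optimal repair and is increasing in $x$.

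### 2.2 Limits of the barycenter and of deterministic repairs

Let $T$ be the optimal transport map from $\mu_0$ to $\mu_1$. The barycenter repair uses $T_0=\pi_0\mathrm{Id}+\pi_1T$ and $T_1=\pi_0T^{-1}+\pi_1\mathrm{Id}$.

**Proposition 2.2.** *Assume that $\mu_0,\mu_1$ have positive densities on $(0,1)^d$ and that $T$ is a $C^1$ diffeomorphism of $(0,1)^d$. Then $T_0$ and $T_1$ are both increasing if and only if $\mu_0$ and $\mu_1$ have the same copula.*

The "if" part is classical [6]. Thus the barycenter keeps the ranks only when repairing each attribute separately is already fair. Looking for other deterministic maps does not solve the problem.

**Proposition 2.3.** *Let $d\ge2$. For every $\varepsilon\in(0,1/2]$ there are $\mu_0,\mu_1$, with densities bounded by $C$ and $d_{TV}(\mu_0,\mu_1)=\varepsilon$, such that every total repair by non-random increasing maps has distortion at least $c$.*

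## 3 Total repair with preserved ranks

Define the worst-case price of rank preservation by
$$\Omega_p(\delta)=\sup\{D^\uparrow(\mu_0,\mu_1):\ W_p(\mu_0,\mu_1)\le\delta\}.$$
Set $\gamma=5/3$ if $d=2$ and $\gamma=2$ if $d\ge3$, and define $\alpha$ by
$$\frac1\alpha=\frac3p+\gamma\Big(1-\frac1p\Big).\tag{3.1}$$

**Theorem 3.1.** *Let $d\ge2$, $1\le p\le\infty$ and $0<\delta\le1/2$. If $d\ne3$, then*
$$c\,\delta^\alpha\le\Omega_p(\delta)\le C\,\delta^\alpha .$$
*If $d=3$, the same holds with the lower bound divided by $(\log(1/\delta))^{\alpha(1-1/p)}$.*

| Value of $\alpha$ | general $p$ | $p=1$ | $p=2$ | $p=\infty$ |
|---|---|---|---|---|
| $d=2$ | $3p/(5p+4)$ | $1/3$ | $3/7$ | $3/5$ |
| $d\ge3$ | $p/(2p+1)$ | $1/3$ | $2/5$ | $1/2$ |

**Remark 3.2.** A polynomial loss occurs even for nearly uniform data. For $d\ge3$ and $p=\infty$, the lower bound holds with $\mu_0$ uniform on $Q$ and with a density of $\mu_1$ that tends uniformly to $1$ as $\delta\to0$. This is proved together with the theorem.

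**Remark 3.3.** Suppose that $\mathbb P(Y=1\mid X,S)=\eta(X)$ for a binary label $Y$ and a Lipschitz increasing function $\eta$. Apply the Bayes rule $\mathbb 1_{\eta>1/2}$ to the repaired data. The resulting decision satisfies Statistical Parity and is increasing in $X$ within each group. By the argument of [7, Lemma 4.4], its excess risk is at most $2\,\mathbb E|\eta(X)-\eta(\tilde X)|\le C\,\mathrm{Lip}(\eta)\,W_p(\mu_0,\mu_1)^\alpha$.

One could require monotonicity only in distribution, which is a weaker condition on a partially ordered set [11]. The upper bounds remain valid for that notion. We do not claim the lower bounds for it.

### 3.1 The repairing procedure

The repair has three steps.

1. The data are randomly rounded to a grid of mesh $h$ and slightly blurred.
2. Small increasing random moves cancel the difference between the groups, up to $O(h^2)$ in total variation.
3. With probability $O(h^2)$, the record is replaced by an independent draw which removes the remaining difference. This is a variant of the Random Repair of [7].

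The second step is the essential one. On $\mathbb Z^d$, let $\nabla_if(u)=f(u+e_i)-f(u)$. A *flux* is a family $J=(J_1,\dots,J_d)$ of summable functions, and $\nabla^*J$ is the signed measure
$$f\mapsto\sum_i\sum_uJ_i(u)\nabla_if(u).$$
A Markov kernel is called *increasing* if it is realized by a random increasing map. Mixtures and compositions of such kernels are increasing.

Let $N$ be a power of $8$ and $h=1/N$. Put $L=N^{1/3}$ if $d=2$ and $L=1$ if $d\ge3$, so that $L/N^2=h^\gamma$. Let $B=\{u\in\mathbb Z^d:\|u\|_\infty\le2N\}$.

**Lemma 3.4.** *There are an increasing kernel $K$ and a probability $\varphi$ on $\mathbb Z^d$, with $\sum_v\|v\|^2\varphi(v)\le1$, such that:*

*(a) for some coefficients $0\le a_i(u,v)\le\varphi(v)$,*
$$Kf(u)=\sum_v\varphi(v)f(u+v)+\sum_i\sum_va_i(u,v)\nabla_if(u+v);$$

*(b) for every positive probability $\rho$ and every flux $J$ that vanishes outside $B$ and satisfies $|J_i|\le\frac{L}{100d^2N}\,\rho$, there is an increasing kernel $K'$ with*
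$$\rho K'=\rho K+\nabla^*J.$$

*From every starting point, $K$ and $K'$ have mean squared displacement at most $2$.*

The basic move is a unit step whose probability increases with the other coordinates. That probability has to rise across the whole grid, which limits the flux to order $\rho/N$. In the plane one can do better, by correlating the steps of the columns with random moves of the rows. We do this with the majority rule used to unbalance lights in the Gale–Berlekamp game [2].

### 3.2 Distributions that are hard to repair

For the lower bound we look for a pattern of signs with which no increasing map close to the identity can correlate. Let $Q_0=[1/4,3/4]^d$ and $Q_1=[3/8,5/8]^d$. Given $h>0$, a product probability $\nu=\bigotimes_j\nu_j$ on $Q_0$ and an increasing map $T$, set
$$R_j(a)=\sup\{|T(x)_j-a|:\ x\in Q_0,\ x_j=a\},\qquad \mathcal R(T)=\frac1{h^2}\sum_j\int R_j^2\,d\nu_j .$$
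Let $\ell_n=\log n$ if $d=3$, and $\ell_n=1$ otherwise.

**Lemma 3.5.** *Let $n$ be a large multiple of $4$. Put $h=n^{-3/2}$ if $d=2$ and $h=1/(2n)$ if $d\ge3$. There are a product probability $\nu$ on $Q_0$, uniform if $d\ge3$, and a function $\psi:\mathbb R^d\to\{-1,0,1\}$ vanishing outside $Q_1$, with $\int\psi\,d\nu=0$ and $\int\psi^2d\nu\ge2^{-d}$, such that:*

*(i) $W_\infty(\nu,(1+\lambda\psi)\nu)\le\lambda h$ for $0\le\lambda\le1$;*

*(ii) for $0<\eta\le1$ and all $x$ outside a set of $\nu$-measure at most $C\eta$, $\psi$ is constant on the ball of center $x$ and radius $\eta h$;*

*(iii) for every measurable increasing map $T$,*
$$\Big|\int\psi\circ T\,d\nu\Big|\le C\,\frac{\ell_n}{n}\,(1+\mathcal R(T)).$$

The two groups will differ by this pattern on a small fraction of the population. The rest of the population is common to both groups and surrounds the pattern. Because of the rank constraint, moving the few individuals inside forces the many outside to move as well.

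## 4 Appendix

### Proof of Proposition 2.2

The matrix $A=DT(x)$ is symmetric and positive definite. If $T_0$ and $T_1$ are increasing, all entries of $A$ and $A^{-1}$ are nonnegative. For $i\ne j$ we get $0=(AA^{-1})_{ij}\ge A_{ij}(A^{-1})_{jj}$, so $A_{ij}=0$. Hence $T$ acts by a strictly increasing map on each coordinate and preserves the copula.

Conversely, if the copulas agree, the coordinatewise quantile map sends $\mu_0$ to $\mu_1$. It is the gradient of a convex function, so it equals $T$. Both it and its inverse are increasing. ∎

### Proof of Proposition 2.3

First let $d=2$. Write $[i,j]$ for the square of side $1/100$ with lower corner $(i,j)/100$, and set
$$A_1=[49,0],\quad A_2=[97,1],\quad A_3=[98,2],\quad A_4=[99,51],\quad O=[50,50].$$
The inequalities $A_1\le A_2\le A_3\le A_4$ and $A_1\le O\le A_4$ hold between all points of these squares. Let $\mu_1$ be uniform on the $A_k$ and their mirror images in the diagonal. Let $\mu_0=(1-\varepsilon)\mu_1+\varepsilon\,\mathrm{Unif}(O)$.

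Suppose the distortion is less than $\min(\pi_0,\pi_1)^{1/2}/400$. Then, for each $s$, each of the eight squares contains a point that $T_s$ moves by less than $1/100$. Comparison with $A_1$, $A_4$ and their mirror images gives $T_0(O)\subset[0.48,0.53]^2$.

On $A_1\cup A_2$ the second coordinate of $T_1$ is at most $0.04$, by comparison with $A_3$. On $A_3\cup A_4$ its first coordinate is at least $0.96$, by comparison with $A_2$. The mirror images behave symmetrically. So $[0.48,0.53]^2$ receives mass from group $0$ and none from group $1$, and the repair is not total.

For $d>2$, use cubes whose additional indices equal $1,2,4,5$ for $A_1,\dots,A_4$ and their images, and $3$ for $O$. ∎

### Proof of Lemma 3.4

Put $\lambda=L/(100d^2N)$. Draw $\tau$ uniformly in $\{0,\dots,L-1\}$. We argue for fixed $\tau$ and average at the end.

For $0\le\ell\le\log_2L$, the *strip* of level $\ell$ and index $I\in\mathbb Z$ is $\{y\in\mathbb Z:\lfloor(y+\tau)/2^\ell\rfloor=I\}$. Strips of length $L$ are called *blocks*. Fix a direction $i$. Let $A_\ell$ be the operator that averages over the strips of level $\ell$ in each coordinate $j\ne i$, and let $A=A_{\log_2L}$. Define
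$$b=\frac{AJ_i}{A\rho},\qquad F=J_i-b\rho .$$
Then $|b|\le\lambda$, $|F|\le2\lambda\rho$ and $AF=0$. If $d\ge3$, then $F=0$.

Both kernels are mixtures of the moves below, over all directions $i$, and do nothing with the remaining probability. Each move has a neutral version, used by $K$, and a tuned version, used by $K'$. We say that a move *contributes* $G$ if its share of $\rho K'-\rho K$ is $f\mapsto\sum_uG(u)\nabla_if(u)$.

*Drift moves.* For $y\in\mathbb Z$, let $\iota(y)$ be the index of its block, truncated to $[-5N/L,5N/L]$. Set
$$\theta(u)=\frac12+\frac{L}{20dN}\sum_{j\ne i}\iota(u_j)\in\Big[\frac14,\frac34\Big].$$
With probability $1/(2d)$ we draw $V$ uniformly in $[0,1]$ and apply
$$u\mapsto u+e_i\,\mathbb 1\{V\le\theta(u)+2d\,b(u)\}.$$
The neutral version omits $b$. Since $2d|b|\le L/(40dN)\le1/4$, the threshold lies in $[0,1]$, and the move contributes $b\rho$.

This map is increasing. The images of $u$ and $u+e_i$ are always ordered. Now increase $u_j$ by one, for some $j\ne i$. If $b$ does not change, the threshold does not decrease. If $b$ changes, we have crossed between two blocks, one of which meets $[-2N,2N]$. Then $\theta$ increases by $L/(20dN)$, which is at least the change in $2db$.

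For $d\ge3$ this proves (b).

*Strip moves, for $d=2$.* By symmetry take $i=1$, and write $u=(a,y)$. The move of level $\ell\in\{1,\dots,\log_2L\}$ is chosen with probability $w_\ell=\frac1{16}(2^\ell/L)^{1/2}$. These weights sum to less than $1/4$.

Let $\chi$ equal $1$ on the upper half and $-1$ on the lower half of each strip of level $\ell$. Activate the strips independently with probability $q=4^{-\ell}$. Send all points of an active strip to one uniformly chosen point of that strip, and leave the other strips fixed. This defines a random increasing map $t:\mathbb Z\to\mathbb Z$. Let $\xi_I$ be the value of $\chi$ at the chosen point if strip $I$ is active, and $0$ otherwise.

The function $F$ is carried by the $n=8N/2^\ell+1$ strips with $|I|\le4N/2^\ell$. Sums over $I$ below range over these strips. Given signs $\epsilon(a,I)$, let
$$s_a=\operatorname{sign}\sum_I\epsilon(a,I)\,\xi_I,$$
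with ties broken by fair coins. The tuned move is
$$(a,y)\mapsto\Big(a+\frac{1+s_a}2,\ t(y)\Big).$$
The neutral move uses independent fair signs in place of the $s_a$. Both are increasing.

Put $\kappa=\frac1n\mathbb E|\sum_I\xi_I|$. By symmetry, the conditional mean of $s_a$ given what happens in strip $I$ is a fixed multiple of $\epsilon(a,I)\xi_I$. Multiplying by $\epsilon(a,I)\xi_I$, taking expectations and summing over $I$ shows that the multiple is $\kappa/q$. Hence, for $y$ in strip $I$, the tuned and neutral expectations of $f$ differ by
$$\tfrac12\,\mathbb E\big[s_a\nabla_1f(a,t(y))\big]=\tfrac\kappa2\,\epsilon(a,I)\,A_\ell(\chi\nabla_1f)(a,y).$$
Outside the $n$ strips they agree. The move therefore contributes $\frac12w_\ell\kappa\,\epsilon\,\chi\,A_\ell\rho$.

The sum $\sum_I\xi_I$ has second moment $nq\ge1$ and fourth moment at most $4(nq)^2$. By Hölder's inequality its first absolute moment is at least $\frac12\sqrt{nq}$. Using $n\le9N/2^\ell$ and $N=L^3$, we obtain
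$$\frac{w_\ell\kappa}2\ge\frac{1}{192\sqrt{LN}}=\frac{L}{192N}\ge2\lambda .$$
We may thus draw the signs $\epsilon(a,I)$, independently of everything else, with means
$$\frac{2}{w_\ell\kappa}\,\frac{A_\ell(\chi F)}{A_\ell\rho}\in[-1,1].$$
The contribution becomes $\chi A_\ell(\chi F)=A_{\ell-1}F-A_\ell F$. Summing over $\ell$ gives $F-AF=F$. Together with the drift move this gives $J_i$, which proves (b).

Finally, every move consists of a possible collapse of strips, followed by at most one unit step in an orthogonal direction. After averaging over $\tau$, the displacement due to the collapse has a law $\varphi$ that does not depend on the starting point. Its second moment is at most $1$, since at level $\ell$ it has size less than $2^\ell$ and occurs with probability at most $4^{-\ell}$. This gives (a) and the bound on the displacement. ∎

### Proof of the upper bound in Theorem 3.1

Let $c_0\le1$ be a small constant, fixed below. A constant map has distortion at most $\sqrt d$, so we may assume $\delta\le c_0$. Let $N$ be the largest power of $8$ such that $\delta\le c_0h^{1/\alpha}$, where $h=1/N$. Then $h\le C\delta^\alpha$. Put $r=c_0h^\gamma$.

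*Step 1.* Let $\bar\varphi$ be the average of $\varphi$ and the uniform law on $\{-1,0,1\}^d$. Following the iteration device of Rubio de Francia [13], set $\zeta=\sum_{k\ge0}2^{-k-1}\bar\varphi^{*k}$. This is a positive probability with second moment at most $C$, and $\zeta*\bar\varphi\le2\zeta$. Hence
$$\zeta*\varphi\le4\zeta,\qquad \zeta(\cdot+v)\le C\zeta\quad\text{for }\|v\|_\infty\le1.\tag{4.1}$$
Let $W$ be uniform on $[0,1)^d$ and let $G\sim\zeta$ be independent of $W$. Apply to both groups the increasing map $x\mapsto\lfloor Nx+W\rfloor+G$. The resulting laws $\rho_0,\rho_1$ are mixtures of translates of $\zeta$, so they also satisfy (4.1).

Let $(X_0,X_1)$ be an optimal coupling for $W_p$. Set $\Delta=\|X_0-X_1\|$ and $U_s=\lfloor NX_s+W\rfloor$. Given $(X_0,X_1)$, we have $U_0\ne U_1$ with probability at most $\sqrt d\,N\Delta$.

If $\Delta\le r$, a shortest lattice path from $U_0$ to $U_1$ gives a flux $j$ with $\nabla^*j=\delta_{U_1}-\delta_{U_0}$. It is bounded by $1$, vanishes if $U_0=U_1$, and is supported within bounded distance of $\lfloor NX_0\rfloor$. Define $J=\mathbb E[\mathbb 1_{\Delta\le r}\,j*\zeta]$ and $\sigma=\nabla^*J$. By (4.1),
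$$|J_i|+|\sigma|\le CNr\,\rho_0 .\tag{4.2}$$
The remainder $\sigma'=\rho_1-\rho_0-\sigma$ vanishes if $p=\infty$. Otherwise, by (3.1),
$$\|\sigma'\|_1\le CN\,\mathbb E[\Delta\mathbb 1_{\Delta>r}]\le CN\delta^pr^{1-p}\le Ch^2 .$$

*Step 2.* By Lemma 3.4(a), $\sigma K=\nabla^*J'$, where
$$J_i'(z)=(J_i*\varphi)(z)+\sum_u\sigma(u)\,a_i(u,z-u).$$
From (4.1) and (4.2),
$$|J'_i|\le(|J_i|+|\sigma|)*\varphi\le Cc_0\,\frac LN\,\rho_0,$$
with $C$ independent of $c_0$. Choose $c_0$ so small that Lemma 3.4(b) applies to $\rho_0$ and $J'\mathbb 1_B$. Apply the resulting kernel $K'$ to group $0$, and $K$ to group $1$. Then
$$\rho_1K-\rho_0K'=\sigma'K+\nabla^*(J'\mathbb 1_{B^c}).$$
Chebyshev's inequality gives $\rho_0(B^c)\le\mathbb P(\|G\|>N)\le Ch^2$. So the right-hand side has $\ell^1$ norm at most $Ch^2$.

Multiply by $h$ and project onto $Q$, which are increasing operations. We obtain a rank preserving repair with distortion at most $Ch$, whose conditional laws $\tilde\mu_0,\tilde\mu_1$ satisfy $\varepsilon:=d_{TV}(\tilde\mu_0,\tilde\mu_1)\le Ch^2$.

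*Step 3.* If $\varepsilon>0$, then with probability $\varepsilon/(1+\varepsilon)$ replace the output in group $s$ by an independent draw from $(\tilde\mu_{1-s}-\tilde\mu_s)_+/\varepsilon$. On that event the map is constant, hence increasing. Both groups now have the law $(\tilde\mu_0\vee\tilde\mu_1)/(1+\varepsilon)$, and the squared distortion has grown by at most $d\varepsilon$. Thus $D^\uparrow\le Ch\le C\delta^\alpha$. ∎

### Proof of Lemma 3.5 for $d=2$

Let $\nu_1$ be uniform on $[1/2-h,1/2+h]$, and let $\chi_1=\mathbb 1_{[1/2,5/8)}-\mathbb 1_{[3/8,1/2)}$. Split $[3/8,5/8)$ into $2n$ equal intervals. Let $\chi_2$ equal $(-1)^k$ on the $k$-th interval and $0$ elsewhere, and let $\nu_2$ be uniform on the middle halves of these intervals. Put $\psi(x)=\chi_1(x_1)\chi_2(x_2)$.

Monotone transport in the first coordinate gives (i). The support of $\nu_2$ is at distance $1/(32n)>h$ from the jumps of $\chi_2$, which gives (ii).

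For (iii), Chebyshev's inequality yields
$$\nu\big(\chi_2(T(x)_2)\ne\chi_2(x_2)\big)\le(32nh)^2\,\mathcal R(T)=\frac{1024}n\,\mathcal R(T).$$
It remains to bound the integral of $\chi_1(T(x)_1)\chi_2(x_2)$. For fixed $x_1$, the function $x_2\mapsto\chi_1(T(x)_1)$ has total variation at most $4$, because $T$ is increasing. Pairing each point of an odd interval with its translate in the next interval bounds the integral in absolute value by $4/(2n)$. ∎

### Proof of Lemma 3.5 for $d\ge3$

Let $\nu$ be uniform on $Q_0$. Partition $Q_0$ into cubes of side $h$, indexed by $[n]^d$, where $[n]=\{1,\dots,n\}$. Group the cubes of $Q_1$ into pairs adjacent along the first axis. On each pair, $\psi$ takes the values $(\epsilon,-\epsilon)$, for a sign $\epsilon$ depending on the pair. Properties (i) and (ii) hold for any choice of signs, the first by monotone transport within each pair.

Regard $\psi$ as a function on $[n]^d$. For an increasing map $t:[n]^d\to[n]^d$, set
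$$r_j(a)=1+\max_{u:\,u_j=a}|t(u)_j-a|,\qquad \Lambda^2=\max_j\frac1n\sum_ar_j(a)^2,$$
so that $1\le\Lambda\le n$. We shall find signs such that, for every such $t$,
$$\Big|\sum_u\psi(t(u))\Big|\le C\,\ell_n\,n^{d-1}\Lambda^2.\tag{4.3}$$

This implies (iii). Indeed, projecting $T$ onto $Q_0$ leaves $\psi\circ T$ unchanged and does not increase $\mathcal R(T)$. Take one point $x(u)$ in each cube, all with the same offset, and let $t(u)$ be the cube containing $T(x(u))$. Then $t$ is increasing and $r_j(u_j)\le2+R_j(x(u)_j)/h$. Averaging (4.3) over the offset gives (iii).

We use two standard results.

- *Convex concentration* [3, Theorem 6.10]. If $f$ is convex and $1$-Lipschitz and $\epsilon$ is a vector of independent fair signs, then $\mathbb P(f(\epsilon)>\mathbb Ef(\epsilon)+x)\le e^{-x^2/8}$.
- *Sudakov–Fernique inequality* [14, Theorem 7.2.11]. If two centered Gaussian vectors satisfy $\mathbb E(G_t-G_{t'})^2\le\mathbb E(G'_t-G'_{t'})^2$ for all $t,t'$, then $\mathbb E\max_t G_t\le\mathbb E\max_t G'_t$.

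*Step 1: upper sets.* Put $\vartheta=\frac{d-2}{d-1}\ge\frac12$. Consider a product of $d-1$ finite chains with $P\le n^{d-1}$ points in total, carrying independent standard Gaussians $g_v$. We claim that
$$\mathbb E\max_U\sum_{v\in U}g_v\le C\ell_nP^\vartheta,\tag{4.4}$$
where $U$ ranges over the sets with increasing indicator. This is the classical estimate for lower layers [9]. We give the proof because we need it for grids of any shape.

Identify the points with $P$ congruent boxes tiling $[0,1)^{d-1}$. For $M=2^i$, put two upper sets in the same class if they contain the same dyadic cubes of side $1/M$. These partitions are nested. Slicing into planar staircases shows that there are at most $4^{M^{d-2}}$ classes.

If a cube meets $U$, the next cube in the direction $(1,\dots,1)$ lies in $U$. So on each diagonal, only the last cube not contained in $U$ can meet $U$ partially. There are at most $dM^{d-2}$ diagonals. Hence the union and the intersection of a class differ by at most $dP/M$ points.

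Let $U_i$ be the intersection of the class of $U$. The set $U_i\setminus U_{i-1}$ has at most $2dP/M$ points and takes at most $4^{M^{d-2}}$ values. The expected maximum of the corresponding Gaussian sums is therefore at most $C\sqrt{PM^{d-3}}$. The set $U_0$ contributes at most $\sqrt P$.

Stop when $P^{1/(d-1)}\le M<2P^{1/(d-1)}$. The remainder $U\setminus U_i$ has at most $dP/M$ points and takes at most $4^{M^{d-2}}2^{dP/M}$ values, so it contributes at most $CP^\vartheta$. Summing over $i$ gives (4.4).

*Step 2: choice of the signs.* A *system* $\mathcal I$ consists, for each $j$, of $k_j\ge1$ disjoint intervals $I_j(1)<\dots<I_j(k_j)$ of $[n]$. Let $m_j$ be their total number of points, and let $k=\prod_jk_j$. A system is determined by its sets of left and right endpoints, so there are at most $4^{dn}$ systems.

A *selection* is an increasing map $t:\prod_j[k_j]\to[n]^d$ with $t(u)_j\in I_j(u_j)$ for all $u$ and $j$. Every selection is injective. Let
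$$\Phi(\mathcal I)=\max_{\text{selections }t}\Big|\sum_u\psi(t(u))\Big|.$$
Draw the signs independently and fairly. By injectivity, $\Phi(\mathcal I)$ is a convex $\sqrt k$-Lipschitz function of the signs. By convex concentration and a union bound, some choice of signs satisfies
$$\Phi(\mathcal I)\le\mathbb E\,\Phi(\mathcal I)+\sqrt{12dnk}\quad\text{for all systems }\mathcal I.$$

To bound the expectation, let $G_t$ be the sum $\sum_u\psi(t(u))$ with the signs replaced by standard Gaussians. Jensen's inequality and symmetry give
$$\mathbb E\,\Phi(\mathcal I)\le C\,\mathbb E\max_t|G_t|\le C\big(\sqrt k+\mathbb E\max_tG_t\big).$$
With new independent standard Gaussians, define
$$G'_t=2\sum_j\sum_u\sum_{z\in I_j(u_j)}g_{j,u,z}\,\mathbb 1\{t(u)_j\ge z\}.$$
Each sign is attached to two cubes and selections are injective. Therefore
$$\mathbb E(G_t-G_{t'})^2\le4\,\#\{u:t(u)\ne t'(u)\}\le4\sum_{u,j}|t(u)_j-t'(u)_j|=\mathbb E(G'_t-G'_{t'})^2 .$$
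For fixed $j$, $u_j$ and $z$, the condition $t(u)_j\ge z$ defines an upper set in the other coordinates. The Sudakov–Fernique inequality and (4.4) now show that our signs satisfy, for all systems,
$$\Phi(\mathcal I)\le C\ell_n\sum_jm_j\prod_{i\ne j}k_i^\vartheta+C\sqrt n\,\prod_ik_i^{1/2}.\tag{4.5}$$

*Step 3: splitting a general map.* Let $t:[n]^d\to[n]^d$ be increasing. In direction $j$, give $a\in[n]$ the color $(R,\ a\bmod2R)$, where $R$ is the power of $2$ with $R/2<r_j(a)\le R$. Within one color, the intervals $\{z\in[n]:|z-a|<r_j(a)\}$ are disjoint. A choice of one color in each direction thus defines a system, and the corresponding restriction of $t$ is a selection.

At most $n\min(1,4\Lambda^2/R^2)$ indices have a given $R$, and they are spread over at most $2R$ colors. For $\beta\in\{1/2,\vartheta\}$, concavity gives
$$\sum_{\text{colors}}k_j^\beta\le\sum_R(2R)^{1-\beta}\,n^\beta\min(1,4\Lambda^2/R^2)^\beta\le Cn^\beta\Lambda^{1-\beta}.$$
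Also $\sum_{\text{colors}}m_j\le2\sum_ar_j(a)\le2n\Lambda$. Summing (4.5) over all choices of colors, we find
$$\Big|\sum_u\psi(t(u))\Big|\le C\ell_n\,n\Lambda\,(n^\vartheta\Lambda^{1-\vartheta})^{d-1}+C\sqrt n\,(n\Lambda)^{d/2}.$$
The first term equals $C\ell_nn^{d-1}\Lambda^2$. Since $\Lambda\le n$, the second is at most $Cn^{d-1}\Lambda^{3/2}$. This proves (4.3). ∎

### Proof of the lower bound in Theorem 3.1 and of Remark 3.2

Take $n,h,\nu,\psi$ from Lemma 3.5. Let $\beta_j^-$ be the product measure with $j$-th factor $\nu_j$ and all other factors uniform on $[0,1/8]$. Define $\beta_j^+$ in the same way with $[7/8,1]$, and let $\beta$ be the average of these $2d$ measures.

Let $y^\pm$ be points in the supports of $\beta_j^\pm$ with the same $j$-th coordinate $a$. Every $x\in Q_0$ with $x_j=a$ satisfies $y^-\le x\le y^+$. So, for increasing $T$,
$$R_j(a)^2\le\|T(y^-)-y^-\|^2+\|T(y^+)-y^+\|^2 .$$
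It follows that
$$\int\|T-\mathrm{Id}\|^2d\nu\le h^2\,\mathcal R(T)\le2d\int\|T-\mathrm{Id}\|^2d\beta.\tag{4.6}$$

Let $M$ be a large constant, $\lambda=M\ell_n/n$ and $m=h^2/\lambda$. For large $n$ we have $\lambda\le1$ and $m\le1/2$. With $\beta'=(1-m)\beta$, define
$$\mu_0=\beta'+m\nu,\qquad\mu_1=\beta'+m(1+\lambda\psi)\nu .$$
Suppose that a rank preserving total repair has distortion at most $\varepsilon h$, where $\varepsilon\le1$. Below, $\mathbb E$ is the expectation over $\omega$, and the constants $C$ do not depend on $M$ or $\varepsilon$ until these are fixed.

By (4.6), $\mathbb E\,\mathcal R(T_s)\le C\varepsilon^2$. The support of $\beta'$ is at distance at least $1/8$ from $Q_1$, so Chebyshev's inequality gives
$$\mathbb E\int|\psi\circ T_s|\,d\beta'\le C\varepsilon^2h^2 .$$
Property (ii) with $\eta=\varepsilon^{2/3}$, together with (4.6) and Chebyshev's inequality, gives
$$\mathbb E\int\psi\cdot(\psi\circ T_1)\,d\nu\ge2^{-d}-C\varepsilon^{2/3}.$$
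Since the repair is total, $\mathbb E\int\psi\circ T_0\,d\mu_0=\mathbb E\int\psi\circ T_1\,d\mu_1$. Expanding this identity and using (iii), we obtain
$$m\lambda\,(2^{-d}-C\varepsilon^{2/3})\le C\varepsilon^2h^2+Cm\,\frac{\ell_n}n .$$
As $m\lambda\ge h^2$, this yields $2^{-d}\le C\varepsilon^{2/3}+C/M$, which is false for a large $M$ and a small $\varepsilon$. Fixing such values, we conclude that $D^\uparrow(\mu_0,\mu_1)\ge ch$.

On the other hand, $\lambda h\le C\ell_nh^\gamma$. By (i) and (3.1),
$$W_p(\mu_0,\mu_1)\le m^{1/p}\lambda h=h^{3/p}(\lambda h)^{1-1/p}\le C\,h^{1/\alpha}\,\ell_n^{1-1/p}.$$
For small $\delta$, take the least admissible $n$ for which the right-hand side is at most $\delta$. Then $h\ge c\,\delta^\alpha\ell_n^{-\alpha(1-1/p)}$ and $\log n\le C\log(1/\delta)$, which is the stated bound. The remaining values of $\delta$ follow because $\Omega_p$ is nondecreasing.

For Remark 3.2, take $m=2^{-d}$ and let $\beta'$ be the Lebesgue measure on $Q\setminus Q_0$. The argument used only that $\beta'\ge c\beta$, that $\beta'$ stays at distance $1/8$ from $Q_1$, and that $m\lambda\ge h^2$. All three still hold. Now $\mu_0$ is uniform, $\mu_1$ has density $1+\lambda\psi$, and $W_\infty(\mu_0,\mu_1)\le C\ell_nh^2$. ∎
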